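# Biquadratic Convergence Is Optimal for Two Rounds of Linear Systems on Almost Every Weighted Linear Complementarity Problem with Sufficiently Many Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Liu and Zhang obtained local order four for the weighted complementarity problem by solving two Newton equations per iteration. We ask whether larger linear systems, solved in the same two rounds, can do better. We study methods for the problem $x,y\ge0$, $xy=w$, $y=Mx+q$ that access $(M,q)$ only through linear systems and matrix–vector products. One system may couple many copies of $M$ and $M^T$, so Levenberg–Marquardt steps and parallel Newton steps are included. Let $r$ be the number of positive weights. Suppose that a method solves $k$ systems in succession and uses $M$ or $M^T$ at most $(r-4)/10$ times in all. We prove that, for almost every instance, its order at every regular solution is at most $2^k$. The same holds for almost every symmetric instance. It also holds for the weighted centers of almost every linear program, with $r$ replaced by the smaller dimension of the constraint matrix. The order $2^k$ is attained, and the restriction is sharp up to a constant factor, since $r+1$ uses determine a regular solution exactly from nearby starting points. For general $M$ and methods limited to two Newton equations, order four is optimal if and only if $r\ge2$.

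**Keywords:** weighted complementarity problem; two-step Newton method; maximal order of convergence; lower bound; weighted center

**MSC:** 65K05; 90C33; 65Y20

## 1. Introduction

Potra [1] proposed the weighted complementarity problem (WCP) as a common framework for Fisher market equilibria and for weighted centering in linear and quadratic programming; see also [2]. In standard form, its linear version (WLCP) reads

$$x\in R^n_+,\quad y\in R^n_+,\quad xy=w,\quad y=Mx+q, \tag{1}$$

where $w\in R^n_+$ and $xy$ is the componentwise product. This is a special case of the general WCP

$$x\in R^n_+,\quad y\in R^n_+,\quad xy=w,\quad G(x,y,u)=0, \tag{2}$$

so a limit on the order of methods for (1) is also a limit for (2).

The local order of smoothing Newton methods for these problems has been raised several times. After the method of Zhang [3] for the WLCP, Tang et al. [4] and Liu and Zhang [5] reached cubic convergence by adding a second step. Liu, Liu and Zhang [6] update the Jacobian between the two steps. Up to a small perturbation term, their full step for a reformulation $F(z)=0$ is

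$$\hat z=z-F'(z)^{-1}F(z),\qquad z^+=\hat z-F'(\hat z)^{-1}F(\hat z),$$

and it has order four. Related multi-step constructions are classical for nonlinear equations [7] and for interior-point methods [8].

The known limits on the order count evaluations of a function and its derivatives [9–11]. The closest recent result is Colbrook's proof of the Kung–Traub conjecture for scalar equations [12]. It includes the bound $b(b+1)^{k-1}$ for $k$ groups of $b$ simultaneous evaluations. Arjevani et al. [13] prove doubly logarithmic lower bounds for second-order oracles in convex optimization. These results do not restrict methods for (1), because one value and one Jacobian of a linear map reveal the whole problem. Lower bounds for matrix–vector products [14,15] do not apply either, since they allow no linear solves.

This leaves the question whether two rounds of linear algebra can give an order above four. One might change the smoothing function, take Levenberg–Marquardt steps, or solve many Newton equations in parallel and extrapolate. We answer the question for methods that access $(M,q)$ only through linear systems and products. Let $r$ be the number of positive weights. Our results concern regular solutions, defined in Section 2, and are as follows.

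- If a method solves $k$ linear systems in succession and uses $M$ or $M^T$ at most $N\le(r-4)/10$ times in all, then its order is at most $2^k$ on almost every instance (Theorem 3). In contrast to the bound for simultaneous evaluations in [12], the exponent does not grow with the size of a round.
- The result also holds for almost every symmetric $M$. For $w>0$, it holds for almost every linear program, with $r$ replaced by the smaller dimension of the constraint matrix.
- In each of the three classes, order $2^k$ is attained and the restriction on $N$ is sharp up to a constant factor (Theorem 1).
- For general $M$ and methods that solve only $k$ Newton equations, the threshold is exact. The maximal order is $2^k$ if $1\le k\le r$, and the solution can be found exactly if $k>r$ (Theorems 1 and 4).

The proof rests on a geometric observation. Suppose that the solution is still uncertain by $\delta$. Rank-two changes of $M$, invisible to all earlier steps, move it over a piece of diameter about $\delta$ of a product of hyperbolas. What the next system reveals is described by affine subspaces depending on $O(N)$ parameters. Such a family cannot approximate most of the curved piece much better than $\delta^2$.

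The use of indistinguishable perturbations is classical [9], and conditioning a random matrix on the answers is standard for matrix–vector bounds [14]. Scaling the constant term by the initial error, and following the remaining freedom of the solution from step to step, also appear in [12].

Section 2 contains the geometric estimate. Section 3 defines the methods and shows what they can attain. Section 4 studies random instances, and Section 5 proves the main theorem. Section 6 finds the exact threshold for Newton equations, and Section 7 concludes.

## 2. Preliminaries

The vector $w$ is fixed throughout. Let $I_+=\{i:w_i>0\}$ and $r=|I_+|$. Norms are Euclidean for vectors and Frobenius for matrices. We use the familiar parametrization

$$h_i(s_i)=\sqrt{s_i^2+4w_i},\qquad x(s)=\frac{h(s)+s}{2},\qquad y(s)=\frac{h(s)-s}{2}. \tag{3}$$

The pairs $x,y\ge0$ with $xy=w$ are exactly the pairs $(x(s),y(s))$, where $s=x-y$. Hence (1) is equivalent to

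$$\Phi(s):=Mx(s)+q-y(s)=0.$$

Where $h(s)>0$, the Jacobians $x'(s)$ and $y'(s)=x'(s)-I$ are diagonal, and

$$J(M,s):=\Phi'(s)=Mx'(s)-y'(s).$$

For $i\in I_+$, we have $0<x_i'<1$ and $h_i''=2x_i''=2y_i''>0$. For $i\notin I_+$ and $s_i\ne0$, one of $x_i,y_i$ vanishes locally and the other equals $\pm s_i$.

We call the pair $(M,s)$, and the corresponding solution, *regular* if $h(s)>0$ and $J(M,s)$ is nonsingular. If $M$ is monotone and $w>0$, then every solution is regular.

**Assumption 1.** *The matrix $M$ ranges over one of the following linear spaces $\mathcal E$, to which we attach a number $r_*$.*

*(a) All $n\times n$ matrices, with $r_*=r$.*

*(b) All symmetric $n\times n$ matrices, with $r_*=r$.*

*(c) All matrices $\begin{pmatrix}0&-A\\A^T&0\end{pmatrix}$ with $A\in R^{m\times(n-m)}$. Here $w>0$ and $r_*=\min\{m,n-m\}$.*

Case (b) contains weighted centering for convex quadratic programs over $R^n_+$. Case (c) describes the weighted centers of a linear program in inequality form and its dual. In case (c), the *blocks* of a vector $(p',p'')\in R^m\times R^{n-m}$ are $(p',0)$ and $(0,p'')$. In every case, the monotone instances with a regular solution contain a nonempty open subset of $\mathcal E\times R^n$.

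The first lemma follows from Cramer's rule, applied to a maximal minor of largest absolute value in a basis matrix.

**Lemma 1.** *Every $d$-dimensional affine subspace of a coordinate space is the graph of an affine function of some $d$ coordinates, with linear coefficients of absolute value at most one.*

We call these $d$ coordinates *free* and the others *dependent*.

A *semialgebraic family* is the family of fibers of one semialgebraic set. We use the fact that semialgebraic maps do not increase dimension, together with two standard results; see [16] and [17, Chapters 4 and 5].

**Lemma 2.** *For every semialgebraic family and every $R>0$, there is a constant $C$ with the following properties.*

1. *Each member has at most $C$ connected components.*
2. *For $0<\theta\le1$, each member of dimension at most $\ell$ that lies in a ball of radius $R$ can be covered by $C\theta^{-\ell}$ balls of radius $\theta$.*

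Let $F$ range over smooth maps between open subsets of $R^d$ whose graphs belong to a semialgebraic family. A preimage at which $F'$ is nonsingular is isolated, so the number of such preimages of a point is bounded. The area formula therefore gives, for Borel sets $S$,

$$\int_S|\det F'|\le C\operatorname{vol}F(S). \tag{4}$$

We can now prove the geometric estimate. It is essential that its constant does not depend on the coefficients of the polynomials.

**Lemma 3.** *Let $I_0\subseteq I_+$ have $d$ elements, and write $h(s)=(h_i(s_i))_{i\in I_0}$ for $s\in R^{I_0}$. Let $\ell<d/2$ be a nonnegative integer. For $\pi\in R^\ell$, let $K(\pi)\subseteq R^{2d}$ be the image of an affine map on $R^d$ whose coefficients are polynomials of degree at most two in $\pi$. If $\|\hat s\|\le R$, $0<\delta\le R$ and $0<\theta\le1$, then the set*

$$\{s:\ \|s-\hat s\|_\infty\le\delta,\ \operatorname{dist}((s,h(s)),K(\pi))\le\theta\delta^2\text{ for some }\pi\}$$

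*has volume at most $C\theta^{1/4}\delta^d$, where $C$ depends only on $w$ and $R$.*

**Proof of Lemma 3.** Apply the affine change of coordinates

$$(s,t)\mapsto(u,v)=\left(\frac{s-\hat s}{\delta},\ \frac{t-h(\hat s)-h'(\hat s)(s-\hat s)}{\delta^2}\right).$$

Its Lipschitz constant is at most $C\delta^{-2}$, and it preserves the form of the family $K(\pi)$. The graph of $h$ becomes $v_i=\varphi_i(u_i)$, $|u_i|\le1$, where

$$\varphi_i(0)=\varphi_i'(0)=0,\qquad C^{-1}\le\varphi_i''\le C.$$

We must bound by $C\theta^{1/4}$ the volume of those $u\in[-1,1]^d$ for which $(u,\varphi(u))$ is within $C\theta$ of some $K(\pi)$.

*I. One subspace.* Put $\lambda=\frac12-\frac1{4d}$. We claim that every affine subspace $K$ of dimension at most $d$ satisfies

$$\operatorname{vol}\{u\in[-1,1]^d:\operatorname{dist}((u,\varphi(u)),K)\le C\theta\}\le C'\theta^{\lambda d}. \tag{5}$$

Enlarge $K$ to dimension $d$ and apply Lemma 1. A point within $C\theta$ of $K$ satisfies the $d$ equations for the dependent coordinates up to $O(\theta)$. Say that an index $i$ has type 0, 1 or 2 according to how many of $u_i,v_i$ are dependent. If $n_1$ and $n_2$ count the last two types, then $n_1+2n_2=d$.

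Fix the variables $u_i$ of type 0. Free coordinates have type 0 or 1. Hence the equations of type 1 confine the variables of type 1 to a set

$$S=\{\|F\|\le C\theta\}\subseteq[-1,1]^{n_1},$$

where $F$ has $n_1$ components and belongs to a fixed semialgebraic family. If $n_1=0$, there is nothing to estimate at this stage.

Put $t_i=\varphi_i'(u_i)$. Column $i$ of $F'$ is $t_ie_i-c_i$ if $v_i$ is dependent, and $e_i-t_ic_i$ if $u_i$ is dependent. Here $e_i$ is a coordinate vector and $c_i$ is constant. Thus $\det F'$ is affine in each $t_i$, and the monomial formed by the $t_i$ with $v_i$ dependent has coefficient one.

Let $\kappa=\lambda/(1-\lambda)<1$. On a fixed bounded interval,

$$\int|at+b|^{-\kappa}\,dt\le C\max\{|a|,|b|\}^{-\kappa}.$$

The substitutions $u_i\mapsto t_i$ are uniformly bi-Lipschitz. Integrate one variable at a time, each time retaining the coefficient that contains the distinguished monomial. This gives $\int_{[-1,1]^{n_1}}|\det F'|^{-\kappa}\le C$. By Hölder's inequality and (4),

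$$\operatorname{vol}S\le\Big(\int_S|\det F'|\Big)^{\lambda}\Big(\int_S|\det F'|^{-\kappa}\Big)^{1-\lambda}\le C\theta^{\lambda n_1}.$$

Once the variables of types 0 and 1 are fixed, each $u_i$ of type 2 lies in an interval of length $C\theta$. Since $\lambda n_1+n_2\ge\lambda d$, Fubini's theorem proves (5).

*II. The whole family.* Encode an affine subspace $K$ by $(\Pi,c)$, where $\Pi$ is the orthogonal projector onto its direction space and $c$ is its point nearest to the origin. Then $\operatorname{dist}(z,K)=\|(I-\Pi)z-c\|$, which is Lipschitz in the code for bounded $z$. Only subspaces with $\|c\|\le C$ matter.

The codes of these $K(\pi)$ form a bounded semialgebraic set of dimension at most $\ell$. As the polynomial coefficients vary, these sets form one semialgebraic family. By Lemma 2, we can select $C\theta^{-\ell}$ codes such that every other code is within $2\theta$ of a selected one. Applying (5) to the selected subspaces bounds the volume by $C\theta^{\lambda d-\ell}$. Finally, $\ell\le(d-1)/2$ gives $\lambda d-\ell\ge1/4$. □

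## 3. Description of the Methods

A *system of size $b\ge1$* is a square linear system in an unknown vector $\zeta$, of any dimension, that contains $b$ relations of the form

$$v^l=Mp^l+t_lq\qquad\text{or}\qquad v^l=M^Tp^l,\qquad l=1,\dots,b. \tag{6}$$

Here $p^l,v^l\in R^n$ are subvectors of $\zeta$. The method chooses the numbers $t_l$ and all coefficients of the remaining equations. We put $t_l=0$ for a transposed relation. The *reply* is the solution $\zeta$ if the system is nonsingular, and the word "singular" otherwise.

A *product* is one relation (6) in which the method prescribes $p^l$. It has size one and its reply is $v^l$.

Following [6], a starting point is $z^0=(\xi_0,x^0,y^0)$ with a smoothing parameter $\xi_0>0$, and a solution is written $z^*=(0,x^*,y^*)$. A method is free to ignore $\xi_0$.

> **Algorithm 1** A General Method with $k$ Rounds and Budget $N$
>
> **Input:** the weights $w$ and a starting point $z^0$.
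>
> **Output:** an approximation $x^+$ to $x^*$.
>
> **Step 1.** From $z^0$ and the replies so far, choose a system or a product, or go to Step 3. During the run, at most $k$ systems may be chosen, and the sizes of all systems and products may add up to at most $N$.
>
> **Step 2.** Receive the reply and return to Step 1.
>
> **Step 3.** Compute $x^+$ from $z^0$ and all replies.

The rules in Steps 1 and 3 are arbitrary Borel maps.

**Remark 1.**

1. By a *Newton equation* we mean a system of size one of the form
$$y=Mx+q,\qquad Px+Qy=g, \tag{7}$$
with arbitrary $P,Q\in R^{n\times n}$ and $g\in R^n$. For problem (1), the first row of Equations (11) and (12) of [6] determines the change in $\xi$ without the data, and the other rows have the form (7). So the full step of [6] is a method with $k=N=2$.
2. A Levenberg–Marquardt step minimizes $\|Mx+q-y\|^2$ plus a known quadratic function. Its normal equations form a system of size two. Any $b$ Newton equations solved simultaneously, with different matrices if desired, form one system of size $b$.
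3. Residual evaluations in a line search, and Krylov steps, are products. They use budget but do not count as rounds.
4. Several iterations may be regarded as one run. Thus methods with memory are covered as long as their total budget satisfies the stated bound.

The next theorem records what can be attained. Its first part is classical, and the case $r=0$ of its second part is the familiar finite termination of Newton methods for the linear complementarity problem; see [18].

**Theorem 1.** *There are methods with the following properties at every regular solution, for all $z^0$ sufficiently close to $z^*$.*

1. *With $k$ Newton equations, $\|x^+-x^*\|=O(\|z^0-z^*\|^{2^k})$.*
2. *With $r+1$ Newton equations, which can be solved in one round, $x^+=x^*$.*
3. *In case (c), with $r_*+1$ products, $x^+=x^*$.*

**Proof of Theorem 1.** Put $s^0=x^0-y^0$. Given $s^j$, use (7) with

$$P=-y'(s^j),\qquad Q=x'(s^j),\qquad g=Px(s^j)+Qy(s^j).$$

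The solutions of $Px+Qy=g$ are the points $(x(s^j)+x'(s^j)p,\ y(s^j)+y'(s^j)p)$ with $p\in R^n$. So the reply satisfies $x-y=s^j-J(M,s^j)^{-1}\Phi(s^j)=:s^{j+1}$. This is Newton's method for $\Phi$, and $x^+=x(s^k)$ proves part 1.

For part 2, keep the matrices $P,Q$ belonging to $s^0$, and take $g=0$ and $g=e_i$ for $i\in I_+$. These systems are nonsingular because $J(M,s^0)$ is. For $i\notin I_+$, row $i$ of $Px+Qy$ is the one of $x_i,y_i$ that vanishes at the solution. Hence $Px^*+Qy^*$ is supported on $I_+$. The reply depends affinely on $g$, so $(x^*,y^*)$ lies in the affine hull of the $r+1$ replies.

Every point of this hull with $x,y\ge0$ and $xy=w$ solves (1). A regular solution is isolated, so $(x^*,y^*)$ is the nearest such point to $(x^0,y^0)$. Finding it needs no further access to the data.

For part 3, one product gives $q$. The products $Me_i$, with $i$ in the smaller block, give $A$. The method then knows the whole instance. □

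## 4. Random Instances

Fix a regular pair $(\bar M,\bar s)$ with $\bar M\in\mathcal E$, and let $\bar J=J(\bar M,\bar s)$. Choose $\rho\in(0,1)$ such that

$$h(s)>0,\quad \|\bar J^{-1}\|\,\|J(M,s)-\bar J\|\le\tfrac12\qquad\text{for }\|M-\bar M\|\le\rho,\ \|s-\bar s\|\le2\rho. \tag{8}$$

From now on, $C\ge1$ and $\alpha>0$ denote constants that may change from line to line. They depend only on $w,\mathcal E,\bar M,\bar s,\rho,k$ and $N$.

Fix a method, a starting point, a vector $s^0$ with $\|s^0-\bar s\|\le\rho$, and $\varepsilon>0$. Let $W=(E,e)$ be uniformly distributed in the open ball $\mathcal B$ of radius $\rho$ about the origin of $\mathcal E\times R^n$. Let $D$ be the dimension of this space. We associate with $W$ the instance

$$M=\bar M+E,\qquad q=y(s^0)-Mx(s^0)+\varepsilon e, \tag{9}$$

and write $\Phi_W$ for its map $\Phi$. Note that $\Phi_W(s^0)=\varepsilon e$.

By (8), the map $s\mapsto s-\bar J^{-1}\Phi_W(s)$ has Lipschitz constant $1/2$ on the ball $\|s-\bar s\|\le2\rho$. Hence there is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the map $\Phi_W$ has a unique zero $s(W)$ in that ball. Moreover, on that ball,

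$$\|s-s(W)\|\le C\|\Phi_W(s)\|. \tag{10}$$

The function $s(W)$ is smooth, and it is semialgebraic jointly in $(W,s^0,\varepsilon)$. Put

$$\Delta=\Delta(W)=x(s(W))-x(s^0).$$

Then $\|\Delta\|\le C\varepsilon\le1$ if $\varepsilon_0$ is small enough. With $J=J(M,s(W))$, the derivative of $s(W)$ in the direction $(\dot E,\dot e)$ is

$$-J^{-1}(\dot E\Delta+\varepsilon\dot e). \tag{11}$$

We pad each run with idle steps so that it has exactly $N$ steps. An idle step is a product with $p=0$ and $t=0$, and is not charged to the budget. Let $\mathcal A_j$ be the affine space of all $W'\in\mathcal E\times R^n$ for which the first $j$ replies satisfy their relations (6). A singular reply imposes no relation.

**Lemma 4.** *Almost surely, the conditional law of $W$ given the first $j$ replies is at most $C$ times the uniform distribution on the ball $\mathcal B\cap\mathcal A_j$.*

**Proof of Lemma 4.** We show by induction that this law has a density on $\mathcal B\cap\mathcal A_j$ proportional to the absolute value of a nonzero polynomial of degree at most $jD$. This suffices. Indeed, for polynomials of bounded degree on a ball, the supremum of the absolute value is at most $C$ times its mean, whatever the center and radius.

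The claim is clear for $j=0$. Fix the first $j$ replies, which also fixes the next step. We regard a product as a nonsingular system. The determinant of the system is a polynomial on $\mathcal A_j$. If it vanishes identically, then the reply carries no information and nothing changes.

Otherwise, for $W\in\mathcal A_j$ with nonzero determinant, let $\mathcal A(W)$ be the resulting space $\mathcal A_{j+1}$. It is defined by linear equations whose coefficients are rational in $W$. Let $\mathcal O$ be the set of such $W$ at which these equations have maximal rank. This set is open in $\mathcal A_j$, and its complement is null.

If $W\in\mathcal O$ and $W'\in\mathcal A(W)$, then the reply at $W$ also solves the system at $W'$. So the points with the same reply as $W$ are exactly the points of $\mathcal A(W)$ with nonzero determinant. They belong to $\mathcal O$ and have full measure in $\mathcal A(W)$.

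Take $W_0\in\mathcal O$ and a small disc $T\subseteq\mathcal O$ through $W_0$, complementary to $\mathcal A(W_0)$ in $\mathcal A_j$. For $a\in T$, the space $\mathcal A(a)$ meets $T$ only at $a$, and its direction space has an orthonormal frame $L(a)$ that is smooth in $a$. The map

$$\Theta(a,u)=a+L(a)u$$

is injective on $\Theta^{-1}(\mathcal O)$. Its image there is a union of level sets of the reply, and it contains a neighborhood of $W_0$.

On this image, conditioning on the reply means conditioning on $a$. By the change of variables formula, the old density is multiplied by $|\det\Theta'(a,u)|$. This determinant is a polynomial in $u$ of degree at most $D$, and it is nonzero at $u=0$. Countably many such images cover $\mathcal O$, which completes the induction. □

We next measure how uncertain the solution remains. For a relation (6), put $\tilde p^l=p^l-t_lx(s^0)$. By (9), changing $E$ by $\dot E$ with $e$ fixed changes the right-hand side of the relation by $\dot E\tilde p^l$ or $\dot E^T\tilde p^l$.

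Let $\Xi_j$ be the span of the vectors $\tilde p^l$ from the first $j$ steps. In case (c), we take the span of their blocks instead. If $N_j$ is the total size of these steps, then $\dim\Xi_j\le2N_j$. Define

$$\delta_j=\delta_j(W)=\operatorname{dist}(\Delta,\Xi_j).$$

For the rest of this section, assume that $r_*\ge10N+4$, and put

$$d=8N+3.$$

A *probe* for the first $j$ replies consists of a set $I_0\subseteq I_+$ with $d$ elements and of orthonormal vectors $a,g_1,\dots,g_d\in\Xi_j^\perp$. In case (c), we require that $a$ lie in one block and all $g_i$ in the other. For a probe, define

$$U=\operatorname{span}\{g_1,\dots,g_d\},\qquad E(g)=ga^T+\sigma ag^T,\qquad V=\{(E(g),0):g\in U\},$$

where $\sigma=1$ in cases (a) and (b), and $\sigma=-1$ in case (c).

For $g\in U$, we have $E(g)\in\mathcal E$ and $\|E(g)\|=\sqrt2\|g\|$. Both $E(g)$ and $E(g)^T$ vanish on $\Xi_j$, so $V$ is parallel to $\mathcal A_j$.

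Suppose that $W,W_0\in\mathcal B$ have the same first $j$ replies and that $W-W_0=(E(g),0)$. Then $\Phi_W(s(W_0))=E(g)\Delta(W_0)$ has norm at most $2\delta_j(W_0)$. By (10) and symmetry,

$$\|s(W)-s(W_0)\|\le C\delta_j(W_0),\qquad C^{-1}\delta_j(W_0)\le\delta_j(W)\le C\delta_j(W_0). \tag{12}$$

The following lemma turns volume estimates for the solution into probability estimates.

**Lemma 5.** *Let $\omega>0$, and let $S\subseteq\mathcal B$ be a Borel set on which $\delta_j>0$. For $W_0\in S$ and a probe for its first $j$ replies, let $S(W_0)$ consist of those $W\in S\cap(W_0+V)$ that have the same first $j$ replies and satisfy $a^T\Delta(W)\ne0$. Suppose that, for every such $W_0$ and probe,*

$$\operatorname{vol}\{s(W)_{I_0}:W\in S(W_0)\}\le\omega\,\delta_j(W_0)^d.$$

*Then $\Pr(S)\le C\omega^\alpha$.*

**Proof of Lemma 5.** We may assume that $\omega\le1$. Fix the first $j$ replies. Let $\Delta^\perp$ be the component of $\Delta$ orthogonal to $\Xi_j$, so that $\|\Delta^\perp\|=\delta_j$. By (11), the derivative of $s(W)_{I_0}$ along a probe is the map

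$$U\ni g\mapsto-\Big[J^{-1}\big((a^T\Delta^\perp)g+\sigma(g^T\Delta^\perp)a\big)\Big]_{I_0}. \tag{13}$$

We first show that, at each $W$ with $\delta_j>0$, some probe makes the smallest singular value of (13) at least $\delta_j/C$.

In cases (a) and (b), take $a=\Delta^\perp/\delta_j$, and let $U_0$ be the space of all vectors orthogonal to $\Xi_j$ and $\Delta$. In case (c), let $a$ be the larger block of $\Delta^\perp$, normalized. Then let $U_0$ consist of the vectors in the other block that are orthogonal to $\Xi_j$ and $\Delta$. In all cases, $a\perp\Xi_j$, $a\perp U_0$ and $a^T\Delta^\perp\ge\delta_j/\sqrt2$.

Apply Lemma 1 to $J^{-1}U_0$. At least

$$\dim U_0-(n-r)\ge r_*-2N-1\ge d$$

free coordinates belong to $I_+$. Let $I_0$ consist of $d$ of them. Let $U\subseteq U_0$ be the subspace on which the other free coordinates of $J^{-1}g$ vanish. Then $\dim U=d$, and every $g\in U$ satisfies $g^T\Delta^\perp=0$ and $\|g\|\le C\|(J^{-1}g)_{I_0}\|$. This gives the required probe.

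After division by $\delta_j$, the matrix of (13) is uniformly Lipschitz in $(a,g_1,\dots,g_d)$. So a sufficiently fine net in the set of probes has a bounded number of elements and has the same property, with $2C$ in place of $C$. Call a probe of the net *good at $W$* if it satisfies this bound. At such a point $a^T\Delta\ne0$, since otherwise (13) has rank at most one.

Fix a probe of the net. Let $S'$ be the set of $W\in S$ that have the fixed replies and at which this probe is good. For $W_0\in S'$, apply (4) to the map $W\mapsto s(W)_{I_0}$ on $(W_0+V)\cap\mathcal B$. By (12) and the hypothesis,

$$\big(\delta_j(W_0)/C\big)^d\operatorname{vol}\big(S'\cap(W_0+V)\big)\le C\omega\,\delta_j(W_0)^d.$$

Integrate over the cosets of $V$ and sum over the net. It follows that the points of $S$ with the fixed replies have volume at most $C\omega$ in $\mathcal A_j$.

The radius of $\mathcal B\cap\mathcal A_j$ is at least $\rho-\|W\|$. For $\eta\in(0,1]$, it is therefore less than $\eta$ with probability at most $C\eta$. If it is at least $\eta$, then Lemma 4 bounds the conditional density by $C\eta^{-D}$. Hence

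$$\Pr(S)\le C\eta+C\eta^{-D}\omega,$$

and $\eta=\omega^{1/(D+1)}$ proves the lemma. □

## 5. Limits of Local Convergence

We first bound the error for the random instance (9).

**Theorem 2.** *Let Assumption 1 hold with $r_*\ge10N+4$. Then every method with $k$ rounds and budget $N$, from every fixed starting point, satisfies*

$$\Pr\big(\|x^+-x(s(W))\|<\theta\varepsilon^{2^k}\big)\le C\theta^\alpha\qquad(0<\theta\le1,\ 0<\varepsilon\le\varepsilon_0). \tag{14}$$

**Proof of Theorem 2.** We show that each of the following events has probability at most $C\theta^\alpha$.

*I. The event $\delta_0<\theta\varepsilon$.*

Here $\delta_0=\|\Delta\|$. For fixed $E$, the map $e\mapsto s(W)$ is injective. By (11), its Jacobian determinant has absolute value at least $\varepsilon^n/C$. Its values lie within $C\varepsilon$ of $s^0$, and the event forces $|s_i(W)-s_i^0|\le C\theta\varepsilon$ for $i\in I_+$. So its probability is at most $C\theta$.

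*II. The event that step $j+1$ is a product and $\delta_{j+1}<\theta\delta_j$.*

Call this event $S$, and take $W_0$ and a probe as in Lemma 5. Write $\delta=\delta_j(W_0)$. The first $j$ replies determine $\Xi_{j+1}$. By (12), for $W\in S(W_0)$ the vector $x(s(W))_{I_0}$ lies in a fixed ball of radius $C\delta$. It is also within $C\theta\delta$ of a fixed affine subspace of dimension at most $2N<d$.

For $i\in I_+$, the map $s_i\mapsto x_i$ is bi-Lipschitz on bounded intervals. Hence Lemma 5 applies with $\omega=C\theta$.

*III. The event that step $j+1$ is a system and $\delta_{j+1}<\theta\delta_j^2$.*

Call this event $S$. On $S$ the system is nonsingular, since a singular reply gives $\delta_{j+1}=\delta_j\le1$. Take $W_0=(E_0,e)\in S$ and a probe. Write $\delta=\delta_j(W_0)$ and $M_0=\bar M+E_0$. Let $b$ be the size of the system, and let $\zeta_0$ be its solution at $W_0$.

Consider $W=W_0+(E(g),0)\in S(W_0)$. Put

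$$f=(a^T\Delta)g\in U,\qquad \mu=\sigma g^T\Delta,\qquad\text{where }\Delta=\Delta(W).$$

The reply $\zeta$ at $W$ solves the system of $W_0$ with the terms $E(g)\tilde p^l$ or $E(g)^T\tilde p^l$ added to the right-hand sides of its relations. Each term is a linear combination of $g$ and $a$. Since $a^T\Delta\ne0$, it can be written as $\beta_lf+\beta_l'a$. Therefore

$$\zeta=\zeta_0+\sum_{l=1}^bR_l(\beta_lf+\beta'_la), \tag{15}$$

where the matrices $R_l$ depend only on the system at $W_0$.

Every element of $\Xi_{j+1}$ is an element of $\Xi_j$ plus a linear combination of at most $2b$ vectors, each a fixed affine function of $\zeta$. Collect in one vector $\pi$:

- the coordinates of the element of $\Xi_j$ in a fixed basis;
- the coefficients of the linear combination;
- the numbers $\beta_l$, $\beta'_l$ and $\mu$.

The length of $\pi$ is

$$\ell\le2N_j+4b+1\le4N+1<d/2.$$

By (15), the element of $\Xi_{j+1}$ nearest to $\Delta$ has the form $T_\pi(f)$. Here $T_\pi:U\to R^n$ is an affine map whose coefficients are polynomials of degree at most two in $\pi$. These polynomials are the same for all $W\in S(W_0)$.

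The equation $\Phi_W(s(W))=0$ gives

$$x(s(W))=x(s^0)+\Delta,\qquad y(s(W))=y(s^0)+\varepsilon e+M_0\Delta+f+\mu a.$$

Since $\|\Delta-T_\pi(f)\|=\delta_{j+1}$, the solution is within $C\delta_{j+1}\le C\theta\delta^2$ of the affine subspace

$$\Big\{\big(x(s^0)+T_\pi(f'),\ y(s^0)+\varepsilon e+M_0T_\pi(f')+f'+\mu a\big):f'\in U\Big\}.$$

Let $K(\pi)$ be the image of this subspace under $(x,y)\mapsto((x-y)_{I_0},(x+y)_{I_0})$. This map sends the solution to the point of the graph of $h$ over $s(W)_{I_0}$. By (12), $s(W)_{I_0}$ is within $C\delta$ of $s(W_0)_{I_0}$.

Lemma 3, applied with a sufficiently large constant multiple of $\delta$, shows that these points $s(W)_{I_0}$ occupy a volume of at most $C\theta^{1/4}\delta^d$. So Lemma 5 applies with $\omega=C\theta^{1/4}$.

*IV. The event $\|x^+-x(s(W))\|<\theta\delta_N$.*

The replies determine $x^+$. The argument of II applies with the single point $x^+_{I_0}$ in place of the affine subspace.

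Outside the union of these events, the initial uncertainty is at least $\theta\varepsilon$. Each step loses at most a factor $\theta$, apart from at most $k$ squarings. Consequently,

$$\|x^+-x(s(W))\|\ge(\theta^{N+2}\varepsilon)^{2^k}$$

with probability at least $1-C\theta^\alpha$. Replacing $\theta^{(N+2)2^k}$ by $\theta$ and decreasing $\alpha$ proves (14). □

The distribution in Theorem 2 depends on $\varepsilon$, whereas the order of convergence concerns one fixed instance. The main theorem closes this gap. Densities of sets of starting points are taken with respect to Lebesgue measure on the half-space $\xi_0>0$.

**Theorem 3.** *Let Assumption 1 hold with $r_*\ge10N+4$, and fix a method with $k$ rounds and budget $N$. For Lebesgue-almost every $(M,q)\in\mathcal E\times R^n$, every regular solution $z^*$ of (1) has the following properties.*

1. *The error $\|x^+-x^*\|$ is not $o(\|z^0-z^*\|^{2^k})$ as $z^0\to z^*$.*
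2. *For every $\nu>2^k$, the starting points with $\|x^+-x^*\|<\|z^0-z^*\|^\nu$ have density zero at $z^*$.*

**Proof of Theorem 3.** Describe an instance and its solution by $(M,s)$, with $q=y(s)-Mx(s)$ and $z^*=(0,x(s),y(s))$. The regular pairs form an open set. On this set the map $(M,s)\mapsto(M,q)$ is smooth, so it sends null sets to null sets. By a countable covering, it suffices to prove both properties for almost every pair in

$$\mathcal N=\{(M,s):\|M-\bar M\|<\rho/2,\ \|s-\bar s\|<\rho/2\}.$$

Let $\phi_{\tau,\theta}(M,s)$ be the proportion of starting points within distance $\tau$ of $z^*$ for which $\|x^+-x^*\|<\theta\tau^{2^k}$. We claim that, for small $\tau$,

$$\int_{\mathcal N}\phi_{\tau,\theta}\le C\theta^\alpha. \tag{16}$$

Fix $z^0$, and put $s^0=x^0-y^0$ and $\varepsilon=C_0\tau$, where $C_0\ge1$ is a large constant. If $(M,s)\in\mathcal N$ and $\|z^0-z^*\|\le\tau$, then $\|s-s^0\|\le2\tau$. The instance has the form (9) with

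$$E=M-\bar M,\qquad e=\varepsilon^{-1}\big[y(s)-y(s^0)-M(x(s)-x(s^0))\big].$$

For large $C_0$ we have $\|e\|<\rho/2$, so $W\in\mathcal B$ and $s(W)=s$. The map $(M,s)\mapsto W$ is injective, and its Jacobian determinant has absolute value $\varepsilon^{-n}|\det J|$. By (14), those pairs for which the error from $z^0$ is below $\theta\tau^{2^k}$ have measure at most $C\tau^n\theta^\alpha$.

The starting points that occur satisfy

$$0<\xi_0\le\tau,\qquad\|s^0-\bar s\|\le\rho,\qquad\|x^0+y^0-h(s^0)\|\le4\tau,$$

so they fill a volume of at most $C\tau^{n+1}$. Integrate over $z^0$ and divide by the volume of a half-ball of radius $\tau$ in $R^{2n+1}$. This gives (16).

Put $\tau_i=2^{-i}$. If property 1 fails at $(M,s)$, then $\phi_{\tau_i,\theta}(M,s)\to1$ for every $\theta$. By Fatou's lemma and (16), such pairs lie in a set of measure at most $C\theta^\alpha$. Since $\theta$ is arbitrary, they form a null set.

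For property 2, take $\theta_i=\tau_i^{\nu-2^k}$. By (16), the sum of $\phi_{\tau_i,\theta_i}$ over large $i$ is integrable. Hence its terms tend to zero almost everywhere. This gives density zero along the radii $\tau_i$, and therefore along all radii. It remains to apply this to a sequence of exponents $\nu$ decreasing to $2^k$. □

**Remark 2.** The constants in (16) do not depend on the method. For a randomized method, Fubini's theorem therefore gives the conclusions of Theorem 3 for almost every instance and almost every random seed.

## 6. The Exact Threshold for Newton Equations

For $k=N=2$, Theorem 3 needs $r_*\ge24$. When the method solves only Newton equations, we can find the exact number of positive weights required.

**Theorem 4.** *Let $\mathcal E$ be the space of all $n\times n$ matrices, and let $1\le k\le r$. If a method accesses the data only through $k$ Newton equations (7), then the conclusions of Theorem 3 hold.*

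**Proof of Theorem 4.** It suffices to prove (14). We use the random instance (9) and Lemma 4, which needs no restriction on the budget, but we measure the uncertainty differently.

Write $\hat x=(x-x(s^0),\varepsilon)\in R^{n+1}$, and let $\hat x^*=(\Delta,\varepsilon)$. Regard $W$ as the matrix $(E\ \ e)$. Then $y=Mx+q$ reads

$$y-y(s^0)=\bar M(x-x(s^0))+W\hat x.$$

Let $X_j$ be the span of the vectors $\hat x$ of the first $j$ replies, and now put $\delta_j=\operatorname{dist}(\hat x^*,X_j)$. Then $\delta_0\ge\varepsilon$ and $\delta_j\le C\varepsilon$.

For $a$ in an orthonormal basis of $X_j^\perp$, the space $V=\{ga^T:g\in R^n\}$ is parallel to $\mathcal A_j$. Since $|a^T\hat x^*|\le\delta_j$, the estimates (12) hold along $V$. The derivative of $s(W)$ along $V$ is $g\mapsto-(a^T\hat x^*)J^{-1}g$, and some basis vector satisfies $|a^T\hat x^*|\ge\delta_j/\sqrt{n+1}$. These spaces can thus replace the net in the proof of Lemma 5. That lemma consequently holds for them, with $I_0=\{1,\dots,n\}$, $d=n$, and $a^T\hat x^*$ in place of $a^T\Delta$.

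Let $j<k$ and $S=\{\delta_{j+1}<\theta\delta_j^2\}$. Fix the first $j$ replies of some $W_0\in S$, and write $\delta=\delta_j(W_0)$. The next system is nonsingular on $S$, so $\{Px+Qy=g\}$ has dimension $n$. The affine hull of this space and the first $j$ replies has codimension at least $n-j\ge n-r+1$ in $R^{2n}$.

For each $i\notin I_+$, one of $x_i(s),y_i(s)$ vanishes on the ball in (8). The hull has a unit normal $(\lambda,\mu)$ whose entries at these $n-r$ coordinates are zero. We obtain an affine function

$$\psi(x,y)=\lambda^Tx+\mu^Ty+\gamma$$

that is determined by the first $j$ replies and vanishes at the first $j+1$ replies. Let $\psi^*$ be its value at the solution.

On the space $y=Mx+q$, we can write

$$\psi=(\lambda+M^T\mu)^T(x-x(s^0))+\gamma'\varepsilon.$$

This is a linear form in $\hat x$ that vanishes on $X_{j+1}$. Hence

$$|\psi^*|\le(C+|\gamma'|)\delta_{j+1},\qquad|\gamma'|\le C+|\psi^*|/\varepsilon.$$

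On $S$ we have $\delta_{j+1}\le C\varepsilon^2\le\varepsilon/2$, after decreasing $\varepsilon_0$. Therefore $|\psi^*|\le C\delta_{j+1}\le C\theta\delta^2$ on $S(W_0)$.

On the other hand, $\psi(x(s),y(s))=\gamma+\sum_i\psi_i(s_i)$ with $\psi_i=\lambda_ix_i+\mu_iy_i$. Choose $i$ with $c:=\|(\lambda_i,\mu_i)\|\ge n^{-1/2}$. If $i\notin I_+$, then $|\psi_i'|=c$. If $i\in I_+$, then

$$\psi_i'=(\lambda_i+\mu_i)x_i'-\mu_i,\qquad\psi_i''=(\lambda_i+\mu_i)x_i''.$$

When $|\lambda_i+\mu_i|\le c/4$, we have $|\mu_i|\ge c/2$ and so $|\psi_i'|\ge c/4$. Otherwise $|\psi_i''|\ge1/C$.

In every case, for fixed values of the other coordinates, the inequality $|\psi^*|\le C\theta\delta^2$ confines $s_i$ to a set of length $C\sqrt\theta\,\delta$. By (12), Lemma 5 applies with $\omega=C\sqrt\theta$, and $\Pr(S)\le C\theta^\alpha$.

Finally, an output error below $\theta\delta_k$ confines a coordinate $s_i$ with $i\in I_+$ to an interval of length $C\theta\delta_k(W_0)$. Lemma 5 applies again, with $\omega=C\theta$. Combining these estimates as in Theorem 2 proves (14). □

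For $k=2$, Theorems 1 and 4 settle the case of [6]. If at least two weights are positive, then no method based on two Newton equations has order above four at regular solutions on a set of instances of positive measure. If at most one weight is positive, then two Newton equations and at most one scalar quadratic equation give a regular solution exactly from nearby starting points.

## 7. Conclusions

We determined the maximal local order of methods that access a WLCP through linear systems and matrix–vector products. With $k$ rounds and budget $N\le(r_*-4)/10$, it equals $2^k$ at the regular solutions of almost every general, symmetric or linear programming instance. Within this budget, other smoothing functions, Levenberg–Marquardt steps and parallel solves cannot improve on the order four of [6] in two rounds. A budget of $r_*+1$ suffices for the exact solution.

These are statements about order. Their constants depend on the dimension, they do not bound the number of arithmetic operations, and they do not cover methods that read the entries of $M$ freely. For general systems, the maximal order for budgets between $(r_*-4)/10$ and $r_*$ remains open.
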